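\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algth}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Cyclically monotone, Lipschitz, semistrictly quasiconvex equilibrium problems have dimension-free complexity $2^{\Theta(1/\eps)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the polynomial, dimension-free rates available for convex equilibrium problems do not survive the passage to quasiconvex bifunctions. The bifunction is Lipschitz on a compact convex feasible set (not necessarily beyond it) and semistrictly quasiconvex in its second variable, and an oracle call at $x$ reveals the whole function $f(x,\cdot)$. In sufficiently high dimension, every randomized algorithm needs $2^{\Omega(1/\eps)}$ calls to reach relative error $\eps$, even for cyclically monotone, paramonotone bifunctions. A new method based on harmonic averages matches this bound for cyclically monotone bifunctions. For general pseudomonotone ones we prove a dimension-free, but doubly exponential, upper bound.
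\end{abstract}

\section{Introduction}

Let $C\subset\R^n$ be a nonempty compact convex set and let $f:C\times C\to\R$ vanish on the diagonal. The equilibrium problem reads
$$
\textnormal{Find } x^*\in C \textnormal{ such that } f(x^*,y)\ge 0\quad\forall y\in C. \eqno (EP)
$$
It contains optimization problems, variational inequalities and Nash games \cite{Bi2019,Bl1994}. By the theorem of Ky Fan \cite{Fa1972}, it is solvable when $f$ is continuous and every $f(x,\cdot)$ is quasiconvex. Most solution methods, however, need $f(x,\cdot)$ to be convex. Yen and Muu \cite{YM2020} removed this requirement for pseudomonotone, paramonotone bifunctions by stepping along normal vectors to the level sets of $f(x,\cdot)$. A linesearch extragradient method followed in \cite{YM2021}, and methods for strongly quasiconvex bifunctions are studied in \cite{GLM2024,IL2022}. The convergence theorems of \cite{YM2020,YM2021} are asymptotic. They do not say how much work is needed to reduce
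$$
\err(x):=-\min_{y\in C}f(x,y),
$$
the error used in \cite{YM2020}, below a given tolerance.

There are reasons to expect a polynomial answer that does not involve $n$. A Lipschitz quasiconvex function on $\R^n$ can be minimized in $O(\eps^{-2})$ normalized subgradient steps, just as a convex one \cite{HLS2015,Ki2001}. Pseudomonotone equilibrium problems with convex Lipschitz bifunctions also have a polynomial, dimension-free bound (Proposition \ref{prop:convex} below). Bounds of another kind, polynomial in $n$ and $\log(1/\eps)$, are known for Lipschitz variational inequalities with a Minty solution \cite{AFSZ2025}.

We prove that this expectation is wrong. Suppose that $C$ has diameter at most $R$, that $f$ is $L$-Lipschitz on $C\times C$, and that every $f(x,\cdot)$ is semistrictly quasiconvex. Call $x$ an \emph{$\eps$-solution} if $\err(x)\le\eps LR$. We count only the points $x\in C$ at which an algorithm inspects $f(x,\cdot)$. All computation with these functions is free, including the global solution of nonconvex auxiliary problems. Our results are as follows.
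\begin{itemize}
\item For $\eps\le1/100$, every algorithm, even a randomized one, needs at least $2^{\lfloor 1/(100\eps)\rfloor}-1$ such points on some problem of dimension $2^{O(1/\eps)}$ (Theorem \ref{thm:lower}). The hard bifunctions are cyclically monotone and paramonotone.
\item For cyclically monotone bifunctions, $2^{O(1/\eps)}$ points suffice in every dimension (Theorem \ref{thm:upper}). The optimal dimension-free error after $k$ steps in this class is therefore of order $LR/\log k$.
\item For pseudomonotone bifunctions, $\exp\exp(O(\eps^{-2}))$ points suffice in every dimension (Theorem \ref{thm:general}). We do not know the exact order for this larger class.
\end{itemize}
The lower bound depends on the Lipschitz condition being imposed only on $C\times C$, where the problem is posed. In the convex case this makes no difference, because a convex Lipschitz function extends to $\R^n$ with the same constant. Quasiconvex functions need not extend in this way \cite{DV2023}, and our theorem measures the algorithmic cost of this failure. To our knowledge, no superpolynomial lower bound was known for monotone, semistrictly quasiconvex equilibrium problems.

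Several of our tools are classical. Hiding information in a maximum of slightly shifted affine functions goes back to Nemirovski and Yudin \cite{NY1983}. The exponent $1/\eps$ reflects the logarithmic norm of triangular truncation \cite{KP1970}. Sequences whose heads and tails have well separated convex hulls were studied by James \cite{Ja1972}, and related threshold patterns were used in \cite{As2023} to bound best-response methods for games.

The next section collects preliminaries. Section 3 contains the algorithms, and Section 4 the lower bound.

\section{Quasiconvex bifunctions and harmonic averages}

All norms are Euclidean, and $t_+:=\max\{t,0\}$.

\begin{defn}
A function $\varphi:C\to\R$ is quasiconvex if its sublevel sets are convex. It is semistrictly quasiconvex if, in addition, $\varphi(y)<\varphi(z)$ implies $\varphi((1-\theta)z+\theta y)<\varphi(z)$ for all $\theta\in(0,1)$.
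\end{defn}

A strictly increasing function of a convex function is semistrictly quasiconvex.

\begin{defn}
The bifunction $f$ is said to be
\begin{itemize}
\item[(a)] pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[(b)] cyclically monotone if $f(x^0,x^1)+\dots+f(x^{k-1},x^k)+f(x^k,x^0)\le0$ for all $k\ge1$ and $x^0,\dots,x^k\in C$, and monotone if this holds for $k=1$;
\item[(c)] paramonotone if $y$ solves (EP) whenever $f(x,y)=f(y,x)=0$ for some solution $x$.
\end{itemize}
A potential of $f$ is a lower semicontinuous quasiconvex function $h:C\to\R$ such that $f(x,y)>0$ implies $h(y)>h(x)$.
\end{defn}

The first lemma is Rockafellar's construction \cite{Ro1966}.

\begin{lem}\label{lem:potential}
If $f$ is continuous, cyclically monotone and quasiconvex in its second variable, then it has a potential.
\end{lem}
\begin{proof}
Fix $x^0\in C$. Let $h(y)$ be the supremum of $f(x^0,x^1)+\dots+f(x^k,y)$ over all finite sequences $x^1,\dots,x^k$ in $C$. Then $h(y)\le-f(y,x^0)$, so $h$ is finite. It is a supremum of continuous quasiconvex functions, and $h(y)\ge h(x)+f(x,y)$.
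\end{proof}

For $K\subset C$ put
$$
M(K):=\{x\in C:\ f(z,x)\le0\ \ \forall z\in K\}.
$$
The following facts are standard; compare \cite[Lemma 1]{YM2021}.

\begin{lem}\label{lem:segment}
Let $f$ be continuous and semistrictly quasiconvex in its second variable, and let $K\subset C$ be nonempty, compact and convex.
\begin{itemize}
\item[(a)] If $z'=(1-\theta)z+\theta y$ with $y,z\in C$, $0<\theta<1$ and $f(z',y)<0$, then $f(z',z)>0$.
\item[(b)] $M(K)$ is convex, and $f(x,y)\ge0$ for all $x\in M(K)\cap K$ and $y\in K$.
\item[(c)] If $f$ is pseudomonotone, then $M(K)\cap K\neq\emptyset$.
\end{itemize}
\end{lem}
\begin{proof}
(a) If $f(z',z)<0$, quasiconvexity gives $f(z',z')<0$. If $f(z',z)=0$, semistrictness gives the same contradiction.

(b) Convexity is clear. If $f(x,y)<0$, then $f(z',y)<0$ for some $z'$ in the open segment from $x$ to $y$. By (a), $f(z',x)>0$, so $x\notin M(K)$.

(c) By Ky Fan's theorem, (EP) restricted to $K$ has a solution. It belongs to $M(K)$ by pseudomonotonicity.
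\end{proof}

We also use the $L^2$ bound for the maximal Hilbert transform \cite[Theorem 5.1.12]{Gr2014}: there is an absolute constant $c_0$ such that, for every $g\in L^2(\R)$,
\begin{equation}\label{eq:cotlar}
\int_\R\ \sup_{\tau>0}\Big|\int_\tau^\infty\frac{g(s-t)-g(s+t)}{t}\,dt\Big|^2ds\le c_0^2\int_\R g(s)^2\,ds.
\end{equation}
It implies that every long bounded sequence has an index at which the past and the future look alike. Put $\kappa:=2\sqrt3\,c_0+6$.

\begin{lem}\label{lem:hilbert}
Let $W\ge1$ be an integer, and let $x^{1-W},\dots,x^{2W}$ lie in a subset of $\R^n$ of diameter at most $1$. Then there is $k\in\{1,\dots,W\}$ such that
\begin{equation}\label{eq:hilbert}
\Big\|\sum_{m=a+1}^{b}\frac{x^{k-m}-x^{k+m}}{m}\Big\|\le\kappa\qquad\text{for all integers }0\le a<b\le W.
\end{equation}
\end{lem}
\begin{proof}
After a translation, $\|x^i\|\le1$. Let $X(s)=x^i$ on $[i-\frac12,i+\frac12)$ for $1-W\le i\le 2W$, and $X(s)=0$ elsewhere. Then $\int\|X\|^2\le3W$. Apply \eqref{eq:cotlar} to each coordinate and add. We obtain a point $s\in[\frac12,W+\frac12)$ such that
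\begin{equation}\label{eq:integral}
\Big\|\int_{a+1}^{b+1}\frac{X(s-t)-X(s+t)}{t}\,dt\Big\|\le2\sqrt3\,c_0\qquad\text{for all }0\le a<b.
\end{equation}
Choose $k$ with $s\in[k-\frac12,k+\frac12)$. The values of $t$ for which $s+t$ lies in the interval assigned to $x^{k+m}$ form a unit interval inside $[m-1,m+1]$. Consider the coefficient of $x^{k+m}$ in $\int_{a+1}^{b+1}X(s+t)\,dt/t$. For $a+2\le m\le b$ it differs from $1/m$ by at most $1/(m(m-1))$. For $m=a+1$ and $m=b+1$ it lies in $[0,1]$, and for other $m$ it vanishes. Hence this integral is within distance $3$ of $\sum_{m=a+1}^b x^{k+m}/m$. The same argument applies to $X(s-t)$, and \eqref{eq:hilbert} follows from \eqref{eq:integral}.
\end{proof}

\section{Algorithm and its complexity analysis}

An algorithm is given $C$, $L$, $R$ and $\eps\in(0,1)$. A \emph{call} at a point $x\in C$ returns the function $f(x,\cdot)$ on $C$. The points are chosen adaptively, possibly at random, and the algorithm finally returns a point of $C$. Its cost is the number of calls.

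\medskip
\noindent\textbf{Assumptions}
\begin{itemize}
\item[(A1)] $C$ has diameter at most $R$, and for all $x,x',y,y'\in C$,
$$|f(x,y)-f(x',y')|\le L(\|x-x'\|+\|y-y'\|);$$
\item[(A2)] $f(x,\cdot)$ is semistrictly quasiconvex on $C$ for every $x\in C$;
\item[(A3)] $f$ is pseudomonotone;
\item[(A4)] $f$ has a potential.
\end{itemize}
Under (A1) and (A2), cyclic monotonicity implies (A3) and, by Lemma \ref{lem:potential}, also (A4). Throughout this section we rescale so that $L=R=1$. For each $x\in C$ we fix a minimizer $y(x)$ of $f(x,\cdot)$. One call yields $y(x)$ and $\err(x)=-f(x,y(x))$.

For comparison we begin with the polynomial case. The argument is the usual separation step of combined relaxation methods \cite{Ko2001}, together with the ball inclusion used in \cite{Ki2001,YM2020}.

\begin{prop}\label{prop:convex}
Assume (A1)--(A3). Suppose that, for a given $\beta\ge1$, every $f(x,\cdot)$ has a quasiconvex $\beta$-Lipschitz extension to $\R^n$. Then $32\beta^2\eps^{-4}+1$ calls suffice to find an $\eps$-solution. If every $f(x,\cdot)$ is convex, one can take $\beta=1$.
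\end{prop}
\begin{proof}
Let $x$ be the current point, with $\err(x)>\eps$. Put $y=y(x)$ and $z=x+\frac\eps2(y-x)$, so that $f(z,y)<-\eps/2$. After a call at $z$, choose a unit vector $g$ such that
$$
\langle g,z-y\rangle\ge\frac{\eps}{2\beta},\qquad \langle g,w-z\rangle\le0\ \text{ for all }w\in C\text{ with }f(z,w)\le0.
$$
Such a vector exists. Indeed, the set where the extension of $f(z,\cdot)$ is negative is open and convex, and it omits $z$. It contains the ball of radius $\eps/(2\beta)$ about $y$, and by (A2) its closure contains all the points $w$ above.

Put $\alpha=\eps^2/(4\beta)$. Then $\langle g,x-z\rangle\ge\alpha$, so by (A3), $\langle g,x-x^*\rangle\ge\alpha$ for a fixed solution $x^*$. Replacing $x$ by the projection $P_C(x-\alpha g)$ lowers $\|x-x^*\|^2$ by at least $\alpha^2$. This can happen at most $\alpha^{-2}$ times. In the convex case, $y\mapsto\min_{w\in C}\{f(x,w)+\|y-w\|\}$ is a convex $1$-Lipschitz extension.
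\end{proof}

Without such extensions, a normal vector may give almost no Euclidean progress. The following method uses no normal vectors. It makes short steps toward minimizers, and periodically restarts from an average of earlier points with harmonic weights. It does not need to know the potential.

\begin{algth}(The harmonic restart method)\label{alg}
Put
$$
\theta=\frac\eps2,\qquad p=\Big\lceil\frac2\eps\Big\rceil,\qquad W=\lceil e^{4\kappa/\eps}\rceil,\qquad \Lambda=\sum_{m=1}^W\frac1m.
$$
\textbf{Step 0:} Choose $x^0\in C$ and put $x^j=x^0$ for $1-W\le j<0$.
\\[1mm]
\textbf{Step $j$} $(j=1,\dots,2W)$\textbf{:} Compute
$$
u^j=\frac1\Lambda\sum_{m=1}^W\frac{x^{j-m}}{m},
$$
and put $w^0=u^j$. For $i=0,\dots,p-1$, make a call at $w^i$.

If $\err(w^i)\le\eps$, \textbf{stop} and return $w^i$.

Otherwise put $w^{i+1}=(1-\theta)w^i+\theta\,y(w^i)$.

\noindent After these $p$ calls, put $x^j=w^p$.
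\end{algth}

The first lemma shows that a step improves on a whole neighborhood of its starting point.

\begin{lem}\label{lem:improve}
Assume (A1) and (A2), and let $h$ be a potential of $f$. Put
$$
\lambda_j:=\min\{h(z):\ z\in C,\ \|z-u^j\|\le\eps/2\}.
$$
If Step $j$ is completed, there is $z^j\in C$ with $\|z^j-x^j\|\le\eps/4$ and $h(z^j)<\lambda_j$.
\end{lem}
\begin{proof}
Let $v^0$ attain the minimum, and define $v^{i+1}=(1-\theta)v^i+\theta\,y(w^i)$. Then
$$
\|v^i-w^i\|\le(1-\theta)^i\frac\eps2,\qquad \|v^{i+1}-w^i\|\le\frac\eps2+\theta=\eps.
$$
Since $f(w^i,y(w^i))<-\eps$, (A1) gives $f(v^{i+1},y(w^i))<0$. By Lemma \ref{lem:segment}(a), $f(v^{i+1},v^i)>0$, so $h(v^{i+1})<h(v^i)$. As $(1-\theta)^p\le e^{-1}<\frac12$, we may take $z^j=v^p$.
\end{proof}

The second lemma shows that, from some index on, the end points of the steps nearly enclose all the starting points.

\begin{lem}\label{lem:cover}
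If all $2W$ steps are completed, there is $k\in\{1,\dots,W\}$ such that
$$
\dist\big(u^j,\conv\{x^k,\dots,x^{2W}\}\big)\le\eps/4\qquad\text{for }k\le j\le2W.
$$
\end{lem}
\begin{proof}
Take $k$ from Lemma \ref{lem:hilbert} and write $j=k+a$. If $a\ge W$, then $u^j$ belongs to the convex hull. Otherwise, the terms of $u^j$ with index less than $k$ are $x^{k-m}/(\Lambda(m+a))$ for $1\le m\le W-a$. Replacing each such $x^{k-m}$ by $x^{k+m}$ gives a point of the convex hull. Its difference from $u^j$ has norm
$$
\frac1\Lambda\Big\|\sum_{m=1}^{W-a}\beta_m\frac{x^{k-m}-x^{k+m}}{m}\Big\|,\qquad\beta_m:=\frac{m}{m+a}.
$$
With $\beta_0:=0$, the sum equals
$$
\sum_{i=1}^{W-a}(\beta_i-\beta_{i-1})\sum_{m=i}^{W-a}\frac{x^{k-m}-x^{k+m}}{m}.
$$
The numbers $\beta_i$ are nondecreasing and at most $1$. By \eqref{eq:hilbert}, the distance is at most $\kappa/\Lambda\le\kappa/\ln W\le\eps/4$.
\end{proof}

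\begin{thm}\label{thm:upper}
Under (A1), (A2) and (A4), Algorithm \ref{alg} returns an $\eps$-solution after at most $2\lceil2/\eps\rceil\lceil e^{4\kappa/\eps}\rceil$ calls.
\end{thm}
\begin{proof}
Suppose that all $2W$ steps are completed. Take $k$ from Lemma \ref{lem:cover}, and let $j\in\{k,\dots,2W\}$ be an index for which $\lambda_j$ is largest. Some convex combination $\sum_{i=k}^{2W}\mu_ix^i$ is within $\eps/4$ of $u^j$. By Lemma \ref{lem:improve}, the point $z=\sum_{i=k}^{2W}\mu_iz^i\in C$ is within $\eps/2$ of $u^j$. Quasiconvexity of $h$ gives
$$
h(z)\le\max_{k\le i\le2W}h(z^i)<\lambda_j,
$$
which contradicts the definition of $\lambda_j$.
\end{proof}

A dimension-free bound remains true without a potential, at the price of a search over a tree.

\begin{thm}\label{thm:general}
There is an absolute constant $c$ such that, under (A1)--(A3), a deterministic algorithm finds an $\eps$-solution with at most $\exp\exp(c/\eps^2)$ calls.
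\end{thm}
\begin{proof}
In this proof put $\rho=\eps/4$, $r=\eps^2/16$, $\nu=\lceil r^{-2}\rceil$ and $W=\lceil e^{\kappa/r}\rceil$.

\textbf{Step 1: the algorithm.} For a finite set $P\subset C$, let $\Av(P)$ be the set of averages of $\nu$ points of $P$, with repetitions allowed. Every point of $\conv P$ is within distance $r$ of $\Av(P)$, because the average of $\nu$ independent samples has variance at most $1/\nu$ (Maurey's argument \cite{Pi1981}). Put $Y(P)=\{y(u):u\in\Av(P)\}$.

Build a tree of finite sequences, whose root is a single point $(p^1)$ of $C$. At a node $P=(p^1,\dots,p^k)$, make a call at every point of $\Av(P)$. If $k<3W$, form the children of $P$ by appending one point of $\Av(P\cup Y(P))$ in all possible ways. Each node needs at most $(3W)^\nu$ calls and has at most $(2(3W)^\nu)^\nu$ children. This gives the stated bound. Suppose that no called point is an $\eps$-solution.

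\textbf{Step 2: separation at one node.} Define
$$
P_\rho=\{z\in C:\dist(z,\conv P)\le\rho\},\qquad K(P)=\conv(P_\rho\cup Y(P)).
$$
If $\dist(x,\conv P)\le3\eps/4$, then $x$ is within $\eps$ of some $u\in\Av(P)$, so $f(x,y(u))<0$. Thus, by Lemma \ref{lem:segment}(b), every point of $M(K(P))\cap K(P)$ has distance greater than $3\eps/4$ from $\conv P$. Since $P_\rho\subset K(P)$, it follows that
\begin{equation}\label{eq:far}
\dist(x,\conv P)>\rho\qquad\forall x\in M(K(P)).
\end{equation}
By Lemma \ref{lem:segment}(c), there is $q\in M(K(P))\cap K(P)$. Write $q=(1-\tau)z+\tau y$ with $z\in P_\rho$, $y\in\conv Y(P)$ and $\tau\in[0,1]$. Then $3\eps/4<\rho+\tau$, so $\tau>\eps/2$. Hence
$$
\dist\big(q,\conv(P\cup Y(P))\big)\le(1-\tau)\rho\le\rho-2r.
$$
Consequently the last point of some child of $P$ is within $\rho-r$ of $q$.

\textbf{Step 3: conclusion.} Following these children gives nodes $P^k=(p^1,\dots,p^k)$ and points $q^{k+1}\in M(K(P^k))$ with $\|p^{k+1}-q^{k+1}\|\le\rho-r$ for $k<3W$. The sets $K(P^k)$ increase with $k$. So every convex combination of the points $q^j$, $j>k$, belongs to $M(K(P^k))$. By \eqref{eq:far},
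$$
\dist\big(\conv\{p^1,\dots,p^k\},\ \conv\{p^{k+1},\dots,p^{3W}\}\big)>r\qquad(1\le k<3W).
$$
Now apply Lemma \ref{lem:hilbert} to $x^i=p^{i+W}$, with $a=0$ and $b=W$, and divide by $\sum_{m=1}^W1/m$. One of these distances is then at most $\kappa/\ln W\le r$, a contradiction.
\end{proof}

\section{A hard equilibrium problem and the lower bound}

We construct bifunctions that depend on a hidden word $b$ of length $N=2^d-1$. With high probability, each call reveals only one new letter, and the algorithm cannot leave the region of large error before it has learned the word. The bifunction has two parts. The first is convex in $y$ and very small; it determines the sign of $f$ and ensures monotonicity. The second is a well of constant depth, which makes the error large.

\medskip
\noindent\textbf{The feasible set.} Fix an integer $d\ge1$, and put
$$
N=2^d-1,\qquad\eta=\frac1{32(N+1)},\qquad\gamma=\frac{\eta}{2}\,16^{-N}.
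$$
Note that $d\eta\le1/32$. By Bertrand's postulate there is a prime $q$ with
$$
256\,d(N+1)^2\le q\le512\,d(N+1)^2.
$$
We need unit vectors $c_w$ with nonnegative entries, indexed by words $w\in\F_q^N$, and linear functions $p_{t,\beta}$ for $1\le t\le N$ and $\beta\in\F_q$, such that
\begin{equation}\label{eq:code}
\langle c_w,c_{w'}\rangle\le\frac\eta2\quad(w\ne w'),\qquad
p_{t,\beta}(c_w)=\begin{cases}1&\text{if }w_t=\beta,\\0&\text{otherwise.}\end{cases}
\end{equation}
The standard basis of $\R^{q^N}$ is one choice. A choice of lower dimension comes from Reed--Solomon codes, as in \cite{De2007}. Let $Q_w$ be the polynomial over $\F_q$ of degree less than $N$ with $Q_w(t)=w_t$ for $1\le t\le N$. Let $c_w\in\R^{q\times q}$ have the entry $q^{-1/2}$ at the positions $(t,Q_w(t))$, $t\in\F_q$, and zeros elsewhere. Two distinct polynomials agree at fewer than $N$ points, and $N/q\le\eta/2$. So \eqref{eq:code} holds with $p_{t,\beta}(z)=\sqrt q\,z_{t,\beta}$.

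With either choice, let
$$
C=\big(\conv\{c_w:w\in\F_q^N\}\big)^d.
$$
We write its points as $x=(x_0,\dots,x_{d-1})$. Its diameter is at most $R:=\sqrt{2d}$.

\medskip
\noindent\textbf{The hidden word.} Fix $b\in\F_q^N$. For $0\le j\le N$, let $c^j$ be the vector $c_w$ with $w=(b_1,\dots,b_j,0,\dots,0)$. Put
$$
\pi_t(y)=\sum_{i=0}^{d-1}p_{t,b_t}(y_i)\quad(1\le t\le N),\qquad\pi_{N+1}=0.
$$
Thus $\pi_t(y)\ge0$ is the weight that $y\in C$ puts on the correct $t$-th letter. Checking the vertices with \eqref{eq:code}, we find
\begin{equation}\label{eq:letter}
0\le\langle c^j,y_i\rangle\le p_{t,b_t}(y_i)+\frac\eta2\qquad(y\in C,\ 1\le t\le j\le N).
\end{equation}

Let $[k]_i=2^i\lfloor k/2^i\rfloor$. For $0\le l<N$ define
$$
E_l=\big\{(i,\,[l]_i+2^i):\ 0\le i<d,\ \text{the binary digit of $l$ of weight $2^i$ is }0\big\}.
$$
This set lists the scales and left ends of the dyadic intervals that partition $\{l+1,\dots,N\}$. Each $i$ occurs at most once, and $l<j\le N$ for $(i,j)\in E_l$. If $l<k\le N$ and $i$ is the highest binary position at which $l$ and $k$ differ, then $(i,[k]_i)\in E_l$.

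From now on the pair $(l,t)$ ranges over $0\le l<N$ and $l<t\le N+1$. Define
$$
\varphi_{l,t}(y)=\sum_{(i,j)\in E_l,\ j<t}\langle c^j,y_i\rangle,\qquad\varphi_l=\varphi_{l,N+1},
$$
$$
\psi_l(x)=\sum_{(i,j)\in E_l}\big(\langle c^j,x_i\rangle-\eta\big)_+,\qquad m_k(x)=\min\{1,\psi_0(x),\dots,\psi_{k-1}(x)\},
$$
where $0\le k\le N$ and $m_0=1$. All these functions are nonnegative and $\sqrt d$-Lipschitz on $C$, and $\varphi_{l,t}$ is nondecreasing in $t$. By \eqref{eq:letter} and $d\eta\le1/32$,
\begin{equation}\label{eq:compare}
\varphi_l\le\varphi_{l,t}+\pi_t+\frac1{64},\qquad\varphi_l\le\psi_l+\frac1{32}\qquad\text{on }C.
\end{equation}
The points $v^k:=(c^{[k]_0},\dots,c^{[k]_{d-1}})\in C$, $1\le k\le N$, satisfy
\begin{equation}\label{eq:witness}
\varphi_{l,t}(v^k)\ge1\qquad\text{whenever }l<k<t.
\end{equation}

\medskip
\noindent\textbf{The bifunction.} Define
\begin{align*}
a_{l,t}(y)&=16^{-l}\big(\tfrac12-\varphi_{l,t}(y)-\pi_t(y)-t\eta\big),\\
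h(y)&=\max\big\{0,\ \max_{l,t}a_{l,t}(y)\big\},\\
A_{l,t}(x,y)&=a_{l,t}(y)-\tfrac2\gamma\big(h(x)-a_{l,t}(x)\big),\\
V_{l,t}(x,y)&=\varphi_{l,t}(y)-\tfrac34+\big(3-8m_l(x)\big)_++\big(8m_{t-1}(x)-1\big)_+,\\
V(x,y)&=\min\big\{\tfrac14-2m_N(x),\ \min_{l,t}V_{l,t}(x,y)\big\},
\end{align*}
and
\begin{equation}\label{eq:U}
U(x,y)=\max\Big\{\max_{l,t}A_{l,t}(x,y),\ -\gamma h(x)\big(V(x,y)+2\big)\Big\}-h(x).
\end{equation}
The function $V$ is concave in $y$, so $U$ is convex in $y$. Also $U$ is Lipschitz on $C\times C$. There are finitely many words, so we can fix one $\omega>0$ such that $\omega U$ is $1$-Lipschitz on $C\times C$ for every $b$. The hard bifunction is
$$
f_b(x,y)=\omega U(x,y)-V(x,y)_+.
$$

On $C$ we have $a_{l,t}\le16^{-l}/2$, $0\le h\le\frac12$ and $-\frac74\le V\le\frac14$. Hence the last entry of the maximum in \eqref{eq:U} lies in $[-2\gamma,0]$. Call the pair $(l,t)$ \emph{idle} at $x$ if $a_{l,t}(x)\le h(x)-\gamma$. In that case $A_{l,t}(x,\cdot)\le-\frac32$ on $C$. So an idle pair affects neither $h(x)$ nor the function $U(x,\cdot)$ on $C$.

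\begin{lem}\label{lem:idle}
Let $x,y\in C$.
\begin{itemize}
\item[(a)] If $m_k(x)<3/8$, then $h(x)\ge16^{-k}$, and every pair $(l,t)$ with $l\ge k$ is idle at $x$.
\item[(b)] If $V(x,y)>0$, then $h(x)>0$, and $A_{l,t}(x,y)\le-2\gamma$ for every pair $(l,t)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) There is $l'<k$ with $\psi_{l'}(x)<3/8$. By \eqref{eq:compare},
$$
h(x)\ge a_{l',N+1}(x)\ge16^{-l'}\Big(\frac12-\frac38-\frac1{32}-\frac1{32}\Big)\ge16^{-k}.
$$
For $l\ge k$ we have $a_{l,t}(x)\le16^{-k}/2\le h(x)-\gamma$.

(b) Here $m_N(x)<1/8$, so $h(x)>0$ by (a). If $m_l(x)<3/8$, the pair $(l,t)$ is idle by (a), and $A_{l,t}(x,y)\le-\frac32$. If $m_l(x)\ge3/8$, then
$$
0<V_{l,N+1}(x,y)=\varphi_l(y)-\frac34.
$$
By \eqref{eq:compare}, it follows that
$$
A_{l,t}(x,y)\le a_{l,t}(y)\le16^{-l}\Big(\frac12+\frac1{64}-\frac34\Big)\le-2\gamma.
$$
This proves (b).
\end{proof}

\begin{prop}\label{prop:class}
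The bifunction $f_b$ vanishes on the diagonal, satisfies (A1) with $L=17\sqrt d$, and satisfies (A2). It is cyclically monotone and paramonotone.
\end{prop}
\begin{proof}
The function $V$ is $16\sqrt d$-Lipschitz in $x$ and $\sqrt d$-Lipschitz in $y$. This gives (A1).

We have $A_{l,t}(x,x)\le h(x)$, with equality for some pair if $h(x)>0$. The last entry of the maximum in \eqref{eq:U} is nonpositive, and it vanishes if $h(x)=0$. Thus $U(x,x)=0$.

If $h(x)=0$, Lemma \ref{lem:idle}(b) gives $f_b(x,\cdot)=\omega U(x,\cdot)$, a convex function vanishing at $x$. Now let $h(x)>0$, and put $\sigma(x)=-(1+2\gamma)h(x)<0$. By \eqref{eq:U},
$$
U(x,y)\ge\sigma(x)-\gamma h(x)V(x,y).
$$
By Lemma \ref{lem:idle}(b), equality holds when $V(x,y)>0$. Therefore
\begin{equation}\label{eq:transform}
f_b(x,y)=\omega U(x,y)-\frac{\big(\sigma(x)-U(x,y)\big)_+}{\gamma h(x)}.
\end{equation}
So $f_b(x,\cdot)$ is a strictly increasing function of the convex function $U(x,\cdot)$, and $f_b(x,x)=0$. This proves (A2).

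Every entry of the maximum in \eqref{eq:U} is at most $h(y)$. Hence
\begin{equation}\label{eq:cyclic}
f_b(x,y)\le\omega\big(h(y)-h(x)\big),
\end{equation}
and summing along a cycle gives cyclic monotonicity.

Finally, $h(v^N)=0$ by \eqref{eq:compare} and \eqref{eq:witness}. So \eqref{eq:cyclic} shows that every solution $x$ has $h(x)=0$. Conversely, if $h(x)=0$, then $f_b(x,\cdot)=\omega U(x,\cdot)\ge0$. If $x$ is a solution and $f_b(y,x)=0$, then \eqref{eq:cyclic} gives $h(y)=0$, so $y$ is a solution.
\end{proof}

The next lemma describes what is learned at a point that puts little weight on the correct $s$-th letter.

\begin{lem}\label{lem:hide}
Let $1\le s\le N$, and let $x\in C$ satisfy $\pi_s(x)\le\eta/2$. Then:
\begin{itemize}
\item[(a)] $f_{b'}(x,\cdot)=f_b(x,\cdot)$ on $C$ for every word $b'$ that agrees with $b$ in its first $s$ letters;
\item[(b)] $\err(x)\ge1/4$ for the bifunction $f_b$.
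\end{itemize}
\end{lem}
\begin{proof}
The hypothesis involves only the letter $b_s$, so it holds for $b'$ as well. By \eqref{eq:letter}, $\langle c^j,x_i\rangle\le\eta$ for all $i$ and all $j\ge s$. These terms contribute nothing to the numbers $\psi_l(x)$. Thus all $m_k(x)$ are determined by $b_1,\dots,b_{s-1}$. Moreover $\psi_{s-1}(x)=0$, so
\begin{equation}\label{eq:zero}
m_k(x)=0\qquad\text{for }k\ge s.
\end{equation}

(a) Consider $V(x,\cdot)$ first. If $l\ge s$, then $V_{l,t}(x,\cdot)\ge9/4$ by \eqref{eq:zero}, and this term can be omitted. If $l<s$ and $t\ge s+1$, then $V_{l,t}(x,\cdot)\ge V_{l,s+1}(x,\cdot)$, by \eqref{eq:zero} and the monotonicity of $\varphi_{l,t}$ in $t$. So only terms with $t\le s+1$ matter. They are determined by $b_1,\dots,b_s$.

Next, every pair $(l,t)$ with $t>s$ is idle at $x$. For $l\ge s$ this follows from \eqref{eq:zero} and Lemma \ref{lem:idle}(a). For $l<s$,
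\begin{align*}
a_{l,t}(x)&\le16^{-l}\big(\tfrac12-\varphi_{l,s}(x)-(s+1)\eta\big)\\
&=a_{l,s}(x)-16^{-l}\big(\eta-\pi_s(x)\big)\le h(x)-\gamma.
\end{align*}
The functions $a_{l,t}$ with $t\le s$ are determined by $b_1,\dots,b_s$. Hence so are $h(x)$, $U(x,\cdot)$ and $f_b(x,\cdot)$.

(b) Let $k$ be the least index with $m_k(x)\le1/4$, so that $1\le k\le s$. If $l\ge k$, then $3-8m_l(x)\ge1$. If $t\le k$, then $8m_{t-1}(x)-1\ge1$. If $l<k<t$, then $\varphi_{l,t}(v^k)\ge1$ by \eqref{eq:witness}. In every case $V_{l,t}(x,v^k)\ge1/4$. Since $m_N(x)=0$, we get $V(x,v^k)=1/4$. By Lemma \ref{lem:idle}(b), $U(x,v^k)<0$. Therefore $f_b(x,v^k)\le-1/4$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:lower}
Let $d\ge1$ be an integer and $0<\eps\le1/(100d)$. There are a polytope $C\subset\R^n$ with $n\le2^{5d+20}$ and a finite family of cyclically monotone, paramonotone bifunctions on $C$, satisfying (A1) and (A2) with common constants $L$ and $R$, with the following property. For every deterministic or randomized algorithm that makes fewer than $2^d-1$ calls, there is a member of the family on which the algorithm returns an $\eps$-solution with probability at most $1/4$.

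In a larger dimension, the same holds with $C$ a product of $d$ standard simplices.
\end{thm}
\begin{proof}
Take the family $\{f_b\}$, which has the stated properties by Proposition \ref{prop:class}. The Reed--Solomon choice of the vectors $c_w$ gives $n=dq^2\le2^{18}d^3\,16^d\le2^{5d+20}$. The standard basis gives a product of simplices.

\textbf{Step 1: deterministic algorithms.} We may assume that the algorithm makes calls at $x^1,\dots,x^{N-1}$ and returns $x^N$. Choose $b$ uniformly in $\F_q^N$. For $0\le s\le N$, let $G_s$ be the event that $\pi_t(x^t)\le\eta/2$ for all $1\le t\le s$. By induction and Lemma \ref{lem:hide}(a), the event $G_{s-1}$ depends only on $b_1,\dots,b_{s-1}$, and on this event so does the point $x^s$.

Fix $b_1,\dots,b_{s-1}$ for which $G_{s-1}$ holds. The $q$ numbers $\sum_ip_{s,\beta}(x^s_i)$, $\beta\in\F_q$, are nonnegative and add up to $d$. At most $2d/\eta=64d(N+1)$ of them exceed $\eta/2$. The letter $b_s$ is still uniformly distributed, so
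$$
\Pr(G_{s-1}\setminus G_s)\le\frac{64d(N+1)}q\le\frac1{4(N+1)}.
$$
Thus $\Pr(G_N)\ge3/4$. On $G_N$, Lemma \ref{lem:hide}(b) gives
$$
\err(x^N)\ge\frac14>\frac{17\sqrt2}{100}\ge\eps LR.
$$

\textbf{Step 2: randomized algorithms.} Step 1 applies to every fixed outcome of the random choices of the algorithm. So the probability of success, averaged over $b$, is at most $1/4$. It is therefore at most $1/4$ for some $b$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower}, with Lemma \ref{lem:potential}, give the following.

\begin{cor}
Consider cyclically monotone bifunctions satisfying (A1) and (A2), in arbitrary dimension. As $\eps\to0$, the optimal worst-case number of calls needed to find an $\eps$-solution is $2^{\Theta(1/\eps)}$. This holds for deterministic algorithms and for randomized algorithms with success probability $1/2$. Equivalently, the best error that can be guaranteed after $k$ calls is of order $LR/\log k$ as $k\to\infty$.
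\end{cor}

\begin{rem}
(i) The hard problems satisfy the hypotheses of \cite{YM2020}. For $x\in C$, extend $f_b(x,\cdot)$ to $\R^n$ by \eqref{eq:transform} if $h(x)>0$, and by $\omega U(x,\cdot)$ otherwise. For $x\notin C$, use $P_C(x)$ in place of $x$. The extension is quasiconvex in $y$. It is jointly continuous: by Lemma \ref{lem:idle}(a), near a zero of $h$ we have $V(x,\cdot)<0$ on $\R^n$, so the last term of \eqref{eq:transform} vanishes there.

At a point $x$ as in Lemma \ref{lem:hide}, the function $U(x,\cdot)+h(x)$ coincides near $x$ in $\R^n$ with the maximum of those $a_{l,t}$ that are active at $x$. All of these have $t\le s$. So the normal vectors used in \cite{YM2020} reveal no further letters, and Theorem \ref{thm:lower} applies to both versions of that method, with any stepsizes.

(ii) On the same sets $C$, pseudomonotone bifunctions that satisfy (A1) and are convex in the second variable need only $O(\eps^{-4})$ calls, by Proposition \ref{prop:convex}. The exponential cost is therefore caused by replacing convexity with semistrict quasiconvexity.

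(iii) For monotone or pseudomonotone bifunctions satisfying (A1) and (A2), our results place the dimension-free complexity between $2^{\Omega(1/\eps)}$ and $\exp\exp(O(\eps^{-2}))$. Closing this gap is left open.
\end{rem}

\end{document}
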